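# A Short Proof of the FairSwap Guarantee for Two Groups

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Definitions · 3 Previous Work · 4 Proof for Two Groups in an Extended Metric Space · 5 Conclusion and Open Questions · 6 Appendix

## 1 Introduction

A small sample of a large dataset should avoid near-duplicates and give each group its share. A city siting clinics, for example, may want them far apart, with prescribed numbers of public and private ones. Fair Max-Min Diversification models this by fixing a quota for each group and maximizing the smallest distance between selected points.

For two disjoint groups, the FairSwap algorithm of Moumoulidou et al. [2020] selects $k$ out of $n$ points greedily and then exchanges points to meet the quotas. The main theorem of Gao [2024, Theorem 5] says that it is a $4/c^2$-approximation, running in time $O(kn)$, when the triangle inequality holds with a factor $c\in(0,2]$.

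We give a shorter proof of this theorem, with the same ratio, running time and range of $c$. The exchange step deletes, from one set, the point nearest to each member of another. Our observation is that the same deletion, carried out on an optimal solution, also analyzes every greedy step. One inequality about nearest points, proved in one line, therefore handles the whole algorithm. The published pseudo-code needs two small corrections in order to meet the quotas, and we state them with the algorithm.

### Paper Organization

Section 2 fixes notation, and Section 3 describes the earlier proofs. Section 4 contains the theorem and its complete proof. Section 5 compares the arguments. The appendix gives two examples that the proof does not use, one of which shows that the ratio $4/c^2$ is attained.

## 2 Definitions

### 2.1 Extended Metric Space

**Definition 1** (Extended Metric Space). *Let $\mathcal X$ be a set of $n$ points, and let $d$ be a symmetric, non-negative function on $\mathcal X\times\mathcal X$ that vanishes exactly on the diagonal. We call $(\mathcal X,d)$ an **extended metric space with factor** $c\in(0,2]$ if, for all distinct $x,y,z$,*

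$$c\cdot d(x,z)\le d(x,y)+d(y,z).$$

Metric spaces are the case $c=1$. Restricting to distinct points only weakens the hypothesis. It is necessary for $c>1$, where the inequality would fail at $y=x\ne z$.

Throughout, $\rho=c/2\le 1$. We use the triangle condition only in the form

$$\rho\, d(x,z)\le\max\{d(x,y),\,d(y,z)\}\qquad\text{for all }x,y,z\in\mathcal X. \tag{1}$$

For distinct points, (1) holds because an average is at most a maximum. If two of the points coincide, it holds because $\rho\le1$.

### 2.2 Fair Max-Min Diversification with Two Groups

**Definition 2** (Diversity). *For $A\subseteq\mathcal X$ and $x\in\mathcal X$, put*

$$div(A)=\min_{u,v\in A,\ u\ne v}d(u,v),\qquad d(x,A)=\min_{u\in A}d(x,u),$$

*where an empty minimum is $+\infty$.*

Passing to a subset never decreases diversity.

**Definition 3** (Fair Set and Approximation Ratio). *Let $\mathcal X$ be the disjoint union of groups $\mathcal X_1,\mathcal X_2$, with integer quotas $0\le k_i\le|\mathcal X_i|$ and $k=k_1+k_2\ge2$. A set $F\subseteq\mathcal X$ is **fair** if $|F\cap\mathcal X_i|=k_i$ for $i=1,2$. Let $OPT$ be the largest diversity of a fair set. An **$\alpha$-approximation** is an algorithm that always returns a fair set of diversity at least $OPT/\alpha$.*

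As usual, evaluating a distance takes constant time.

## 3 Previous Work

We group earlier results by the type of distance. Section 4 assumes none of them.

### 3.1 General Metric Space Results

#### 3.1.1 2-Approximation, One Group

The greedy algorithm GMM repeatedly selects the point farthest from those already selected. Gonzalez [1985] used it for clustering, and our implementation of it is the standard one. Tamir [1991] and Ravi et al. [1994] showed that it is a 2-approximation for diversity. The usual analysis rests on a packing fact: an open ball of radius $div(A)/2$ contains at most one point of $A$. Our Lemma 1 is a radius-free form of this classical fact, which we do not claim as new.

#### 3.1.2 4-Approximation, Two Groups

The closest earlier proof, and the simplest we know of, is that of Moumoulidou et al. [2020, Theorem 1]. It makes three packing arguments. The first compares the initial greedy set with an unconstrained optimum. The second compares the added points with a fair optimum. The third shows that the exchange removes all close pairs.

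Wang et al. [2022] analyze a streaming variant using guessed thresholds and auxiliary optima. They map each optimal point to its nearest selected point and find a collision. Our map runs in the opposite direction, which is the one that matches the exchange step.

#### 3.1.3 Better Ratios from Other Algorithms

For two groups, Addanki et al. [2022] obtain the ratio $3(1+\epsilon)$ by network flow, and Ansari et al. [2026] obtain the ratio 2 by local search. Both algorithms search over guesses for the optimum. Neither result concerns FairSwap or gives an $O(kn)$ running time.

### 3.2 Extended Metric Space Results

Sydow [2014] proved the ratio $2/c$ for one group. Gao [2024] obtained $4/c^2$ for two groups by carrying $c$ through the three packing arguments above. Ansari et al. also cite a 2024 work of Gao and Borodin on refined and relaxed metrics. We have not seen its text, and our comparison does not cover it. Distances satisfying an inequality of the form (1) are known as inframetrics [Fraigniaud et al., 2008].

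## 4 Proof for Two Groups in an Extended Metric Space

**Theorem 1** (Gao [2024, Theorem 5]). *For two disjoint groups in an extended metric space with factor $c\in(0,2]$, FairSwap (Algorithm 2) is a $\frac4{c^2}$-approximation and takes $O(kn)$ time. This holds for all choices of starting points and all ways of breaking ties.*

**Algorithm 1: GMM$(P,I,t)$**, for a pool $P$ and an initial set $I\subseteq P$

1. Set $B\leftarrow I$.
2. Repeat $t$ times: add to $B$ a point $x\in P$ maximizing $d(x,B)$. If $B$ is empty, any point of $P$ qualifies.
3. Return $B\setminus I$.

**Algorithm 2: FairSwap** [Moumoulidou et al., 2020]

1. Set $S\leftarrow\mathrm{GMM}(\mathcal X,\emptyset,k)$ and $S_i\leftarrow S\cap\mathcal X_i$.
2. Name the groups $U$ and $O$ so that $t=k_U-|S_U|\ge0$.
3. Set $E\leftarrow\mathrm{GMM}(\mathcal X_U,S_U,t)$.
4. Form $R$ by taking, for each $e\in E$, a point of $S_O$ nearest to $e$. Pad $R$ to size $t$ with arbitrary points of $S_O$.
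5. Return $T=S_U\cup E\cup(S_O\setminus R)$.

**Remark 1.** The two corrections are in lines 2 and 4. The published code takes $U$ to minimize $k_i-|S_i|$, although its comment and its analysis require the group that is short of its quota. It also omits the padding, so its output is too large when two points of $E$ share a nearest point (Section 6.1). Wang et al. [2022] likewise delete until $k$ points remain. Our diversity bound does not use the padding, so it holds for the unpadded output too.

**Fairness Analysis.** A greedy step adds a new point whenever $B\ne P$, so $|S|=k$ and $|S_U\cup E|=k_U$. Hence $|S_O|=k_O+t$, line 4 can be carried out, and $T$ is fair.

**Running Time Analysis.** GMM stores $d(x,B)$ for every $x\in P$. Each of the at most $k$ points of $B$ costs $O(n)$ time for selection and updates. Line 4 costs $O(k^2)$, and $k\le n$, so the total is $O(kn)$.

**Approximation-Factor Analysis.** The following lemma says what remains of a set after nearest points are deleted.

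**Lemma 1.** *Let $A,B\subseteq\mathcal X$ with $A\neq\emptyset$. For each $b\in B$, mark a point $b'\in A$ nearest to $b$. Then every unmarked $a\in A$ satisfies $d(a,B)\ge\rho\,div(A)$.*

*Proof.* For each $b\in B$ we have $a\ne b'$, so (1) and the choice of $b'$ give

$$\rho\,div(A)\le\rho\,d(a,b')\le\max\{d(a,b),\,d(b,b')\}=d(a,b).\qquad\square$$

*Proof of Theorem 1.* It remains to bound $div(T)$. Let $F$ be an optimal fair set.

At any greedy step of either call, with pool $P$ and current set $B$, we have $|B|<|F\cap P|$, since the call stops when $B$ reaches that size ($k$ or $k_U$). Lemma 1 with $A=F\cap P$ therefore leaves an unmarked point, at distance at least $\rho\,OPT$ from $B$. The greedy choice is at least as far from $B$. As $S_U\subseteq S$, it follows that

$$div(S)\ge\rho\,OPT\qquad\text{and}\qquad div(S_U\cup E)\ge\rho\,OPT. \tag{2}$$

The only pairs in $T$ not covered by (2) join a point $a\in S_O\setminus R$ to a point of $E$. For these, Lemma 1 with $A=S_O$ and $B=E$, marking the nearest points chosen in line 4, gives

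$$d(a,E)\ge\rho\,div(S_O)\ge\rho^2\,OPT.$$

Since $\rho\le1$, we conclude that $div(T)\ge\rho^2\,OPT=\frac{c^2}{4}\,OPT$. $\square$

**Remark 2.** Because only (1) was used, the ratio $1/\rho^2$ holds whenever (1) replaces the triangle condition of Definition 1, for any $\rho\in(0,1]$. The case $\rho=1$ shows that FairSwap solves the two-group problem exactly on ultrametric spaces.

## 5 Conclusion and Open Questions

### 5.1 Conclusion

The ratio $4/c^2$ comes from applying one inequality twice, first to an optimal set and then to the greedy set. Each application loses a factor $2/c$, and Section 6.2 shows that both losses can occur in the same run.

The earlier proof is also elementary and rests on the same geometry. The table shows which parts of it are no longer needed.

| | Moumoulidou et al.; Gao | This paper |
|---|---|---|
| Optimal solutions | An unconstrained one and a fair one, with a comparison between them | A fair one |
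| Geometric claims | Three packing claims, each with its own radius | One direct inequality, with no radius |
| Greedy calls | Two separate analyses | One count, $\lvert B\rvert<\lvert F\cap P\rvert$ |
| Exchange step | Bound the number of close points, then argue that they are deleted | Lemma 1 as stated |

### 5.2 Open Questions

By Section 6.2, no analysis can improve Theorem 1 while starting points and ties are arbitrary. Can another algorithm achieve the ratio $2/c$ for two groups in $O(kn)$ time? For $c=1$, this would combine the ratio of Ansari et al. [2026] with the speed of FairSwap.

## 6 Appendix

### 6.1 The Padding Is Necessary

On the real line, take $\mathcal X_1=\{0,10,20\}$ and $\mathcal X_2=\{9,11\}$, with $k_1=1$ and $k_2=2$. Starting at $0$, the first call returns $S=\{0,20,10\}$. The second returns $E=\{9,11\}$. Both points of $E$ are nearest to $10$, so without padding the output is $\{0,9,11,20\}$, which is not fair.

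### 6.2 The Ratio Is Attained for Every $c$

Fix $c\in(0,2]$ and put $K=2/c\ge1$. Take $\mathcal X_1=\{a,b,p\}$ and $\mathcal X_2=\{e,q\}$, with $k_1=k_2=1$. Set

$$d(e,a)=d(e,b)=1,\qquad d(p,q)=K^2,$$

and let all other pairs of distinct points be at distance $K$.

It suffices to check Definition 1 on a longest side of each triangle. A triangle containing $p$ and $q$ has sides $K,K,K^2$, and $cK^2=K+K$. Every other triangle has its sides in $[1,K]$, and $cK=1+1$. So this is an extended metric space with factor $c$.

The first call may start at $a$ and then select $b$. In that case $S_U$ is empty, and the second call may select $e$. The output is $\{a,e\}$ or $\{b,e\}$, with diversity 1. The fair set $\{p,q\}$ has diversity $K^2=4/c^2$.

## References

R. Addanki, A. McGregor, A. Meliou, and Z. Moumoulidou. Improved approximation and scalability for fair max-min diversification. In *ICDT*, 2022. arXiv:2201.06678.

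M. Ansari, S. Azizeddin, A. Bandari, P. Mahmoudkhan, and H. Zarrabi-Zadeh. Fair diversity maximization via local search, 2026. arXiv:2610.04404.

P. Fraigniaud, E. Lebhar, and L. Viennot. The inframetric model for the Internet. In *IEEE INFOCOM*, 2008.

A. Gao. Fair diversification. Manuscript, January 2, 2024.

T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

Z. Moumoulidou, A. McGregor, and A. Meliou. Diverse data selection under fairness constraints, 2020. arXiv:2010.09141. Conference version in *ICDT*, 2021.

S. S. Ravi, D. J. Rosenkrantz, and G. K. Tayi. Heuristic and special case algorithms for dispersion problems. *Operations Research*, 42(2):299–310, 1994.

M. Sydow. Approximation guarantees for max sum and max min facility dispersion with parameterised triangle inequality and applications in result diversification. *Mathematica Applicanda*, 42(2):241–257, 2014.

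A. Tamir. Obnoxious facility location on graphs. *SIAM Journal on Discrete Mathematics*, 4(4):550–567, 1991.

Y. Wang, F. Fabbri, and M. Mathioudakis. Streaming algorithms for diversity maximization with fairness constraints. In *IEEE ICDE*, pages 41–53, 2022. arXiv:2208.00194.
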